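\documentclass[10pt, conference, letterpaper]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{url}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{A Short Proof of a Sharper Competitive Ratio for Colocated Model Retraining and Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An edge server that retrains a model while serving it must divide one budget between the two tasks. Cai, Zhou and Huang proposed the online algorithm ORRIC for this problem and proved that it is $(1+\alpha)f(0)/F$-competitive. Here $f(0)$ and $F$ are the accuracies with no retraining and with full retraining, and $\alpha\in(0,1)$ is an explicit parameter. Their proof passes through two auxiliary programs, three lemmas and a five-term estimate. We give a direct proof consisting of one exchange of sums and one comparison between the learning curve and a straight line. For the same algorithm and under the same assumptions, it yields the larger ratio $f(0)/((1-\alpha)F)$. No better guarantee for ORRIC can be stated in terms of $f(0)$, $F$ and $\alpha$ alone.
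\end{abstract}

\section{Introduction}

A deployed model loses accuracy as its data drift. Retraining restores accuracy, but on an edge server it uses computation that could have served the current requests. Cai, Zhou and Huang \cite{orric} formulated this conflict as an online optimization problem. Their algorithm, ORRIC, maximizes in each time slot a weighted sum of a retraining profit and an inference profit. Their main theorem \cite[Theorem 4]{orric} bounds its competitive ratio, and shows that over a long horizon ORRIC has a better worst case than Inference-Only, the policy that never retrains.

The rule is simple, but its analysis is indirect. The offline optimum is bounded through a relaxation with extra variables, and the reward of the algorithm is then recovered from that relaxation by a separate, longer calculation. This suggests a question:

\emph{Can one elementary inequality account for both halves of the analysis?}

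We show that it can. Our contributions are as follows.
\begin{enumerate}
\item We observe that ORRIC exactly maximizes the true objective with the learning curve replaced, in each slot, by a line through the right endpoint of the curve. Comparing the line with the curve proves the theorem of \cite{orric} with a better constant (Theorem~\ref{thm:main}).
\item We show that the new constant is the best possible in its parameters (Theorem~\ref{thm:sharp}), and that it shortens the horizon beyond which ORRIC provably beats Inference-Only (Corollary~\ref{cor:horizon}).
\end{enumerate}

\section{Background and Related Works}

We place this paper among studies of 1) retraining under a budget and 2) the guarantee for ORRIC.

\subsection{Retraining under a Budget}

Ekya \cite{ekya} and RECL \cite{recl} are systems that schedule continual retraining for video analytics, and they motivated the model of \cite{orric}. More recently, Ai, Liang and Liu \cite{ai} jointly optimize retraining and inference in edge networks with digital twins. Beytur et al.\ \cite{beytur} treat the allocation of training resources under sudden concept drift as an optimal control problem. These two works use different models from the one considered here.

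\subsection{The Guarantee for ORRIC}

The closest work is \cite{orric}, which contains the only earlier proof of the guarantee that we know. The model, the algorithm and the parameter $\alpha$ all come from there. So does the plan of comparing both the optimum and the algorithm with a linear surrogate: our function $\Phi$ is the objective of their program (D). Our contribution is the way the comparison is made, and the constant that results. The search inside ORRIC is a form of saddleback search, and we verify it by the usual invariant for that method \cite{gries}.

\noindent\textbf{Remark}: These citations record the origin of ideas. None of our proofs relies on a cited result.

\section{System Model and Problem Formulation}\label{sec:model}

This section restates the model of \cite{orric}, recording each decision by its profit instead of by indicator variables.

\subsection{Resource Allocation Model}

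There are $M$ retraining configurations, with profits $A_i^T$ and per-sample costs $C_i^T$. There are $N$ inference configurations, with profits $A_j^I$ and per-sample costs $C_j^I$. Retraining profits range from $0$ to $A:=A^T_{\max}>0$, and inference profits from $A^I_{\min}>0$ to $A^I_{\max}$. As in \cite{orric}, dominated configurations have been discarded, so all four lists are ascending.

At the start of slot $t\in\{1,\dots,T\}$, the scheduler sees a budget $C_t$ and a data volume $D_t\in[D_{\min},D_{\max}]$, where $D_{\min}>0$. It must select a pair $(i,j)$ that is \emph{feasible}:
\[
D_t\,(C_i^T+C_j^I)\le C_t .
\]
Such a pair is assumed to exist. A \emph{schedule} $\sigma$ consists of one feasible pair per slot. We write $a_t$ and $b_t$ for its retraining and inference profits in slot $t$.

\subsection{Long-term Accuracy Model}

The average retraining profit before slot $t$ is
\[
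\bar a_1=0,\qquad
\bar a_t=\frac{\sum_{\tau<t}D_\tau a_\tau}{\sum_{\tau<t}D_\tau}\in[0,A]\quad(t\ge2).
\]
A learning curve $f$ converts this average into accuracy. The goal is to maximize
\begin{equation}
P(\sigma)=\sum_{t=1}^T f(\bar a_t)\,b_tD_t . \label{eq:P}
\end{equation}

\begin{assumption}\label{asp:f}
On $[0,A]$, the curve $f$ is positive, increasing, concave and of class $C^1$. The scheduler is given $F:=f(A)$ and a number $L$ with $0<L\le f'(A)$.
\end{assumption}

By concavity, $f'\ge L$ on all of $[0,A]$. In particular, $LA\le F-f(0)<F$. The parameter $\alpha$ is defined by
\begin{equation}
\alpha=\frac{LA}{F}\cdot\frac{A^I_{\min}D_{\min}^2}{A^I_{\max}D_{\max}^2}, \label{eq:alpha}
\end{equation}
so $0<\alpha\le 1-f(0)/F<1$.

\subsection{The Existing Approach}

The proof in \cite{orric} bounds $f$ above by an affine function, introduces variables $z_t$ for cumulative retraining, and adds multiplier terms to form a program (Q). It shows that (Q) is a relaxation, and optimizes out the $z_t$ to reach (D) (Lemmas 1--3 there). To get back from (D) to the reward of ORRIC, it splits the value of (D) into five terms and applies a second tangent inequality along the trajectory of the algorithm. This leaves an additive saving, which a global upper bound on the optimum turns into a ratio (Appendix D there).

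\section{Algorithm Description}\label{sec:alg}

Let $\kappa=LA^I_{\min}D_{\min}/D_{\max}$. ORRIC uses the weights
\[
V_t=\kappa\sum_{s=t}^{T-1}\frac1s,\qquad
W_t=\begin{cases}F-LA,&t=1,\\ F,&t\ge2.\end{cases}
\]
Note that $V_t\ge0$ and $W_t>0$. The \emph{score} of a pair $(i,j)$ in slot $t$ is $V_tA_i^T+W_tA_j^I$.

In each slot, ORRIC starts at $(i,j)=(1,N)$ with a record score $K=0$, and repeats the following while $i\le M$ and $j\ge1$.
\begin{itemize}
\item If $(i,j)$ is feasible, it stores the pair and updates $K$ when the score exceeds $K$, and in any case increases $i$ by one.
\item If $(i,j)$ is infeasible, it decreases $j$ by one.
\end{itemize}
It then selects the last pair stored.

\begin{lemma}\label{lem:scan}
In every slot, ORRIC selects a feasible pair of maximum score.
\end{lemma}

This correctness statement also appears in \cite{orric}. A one-paragraph proof is in Appendix~\ref{app:scan}.

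\section{Performance Analysis}\label{sec:pa}

\begin{definition}
Fix the configurations and $f,L,T,D_{\min},D_{\max}$. An algorithm is \textbf{$c$-competitive} if it earns at least $c\max_\sigma P(\sigma)$ on every input $(C_t,D_t)_{t\le T}$. The largest such $c$ is its \textbf{tight competitive ratio}.
\end{definition}

\begin{theorem}\label{thm:main}
ORRIC is $c$-competitive for
\[
c=\frac{f(0)}{(1-\alpha)F}.
\]
This exceeds both ratios of \cite[Theorem 4]{orric}, namely
\[
\frac{(1+\alpha)f(0)}{F}\qquad\text{and}\qquad\frac{1}{F/f(0)-\alpha}.
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:scan}, the schedule $\hat\sigma$ of ORRIC maximizes every summand of
\[
\Phi(\sigma)=\sum_{t=1}^T D_t\bigl(W_tb_t-V_t(A-a_t)\bigr).
\]
It therefore suffices to show that
\begin{equation}
P(\sigma)\le\Phi(\sigma)\le P(\sigma)/c\quad\text{for every schedule }\sigma, \label{eq:sandwich}
\end{equation}
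for then $P(\sigma)\le\Phi(\sigma)\le\Phi(\hat\sigma)\le P(\hat\sigma)/c$.

\emph{(i) Exchange the sums.} Fix $\sigma$, and let $\bar D_t$ be the mean of $D_1,\dots,D_{t-1}$. Then
\begin{align*}
\sum_{\tau=1}^T V_\tau D_\tau(A-a_\tau)
&=\sum_{t=2}^T\frac{\kappa}{t-1}\sum_{\tau<t}D_\tau(A-a_\tau)\\
&=\sum_{t=2}^T\kappa\bar D_t\,(A-\bar a_t).
\end{align*}
Hence $\Phi$ is \eqref{eq:P} with a line in place of $f$:
\begin{equation}
\Phi(\sigma)=\sum_{t=1}^T g_t(\bar a_t)\,b_tD_t,\quad g_t(x)=F-\ell_t(A-x), \label{eq:lines}
\end{equation}
where
\[
\ell_1=L,\qquad
\ell_t=L\cdot\frac{A^I_{\min}}{b_t}\cdot\frac{D_{\min}}{D_t}\cdot\frac{\bar D_t}{D_{\max}}\quad(t\ge2).
\]
The ranges of $b_t$, $D_t$ and $\bar D_t$, together with \eqref{eq:alpha}, give $\alpha F/A\le\ell_t\le L$ for all $t$.

\emph{(ii) Compare the line with the curve.} The gap $g_t-f$ vanishes at $A$, and it is nonincreasing because $\ell_t\le L\le f'$. Thus $0\le g_t(x)-f(x)\le g_t(0)-f(0)$ on $[0,A]$. Dividing by $f(x)\ge f(0)>0$ and adding $1$ gives
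\begin{equation}
1\le\frac{g_t(x)}{f(x)}\le\frac{g_t(0)}{f(0)}=\frac{F-\ell_tA}{f(0)}\le\frac1c. \label{eq:ratio}
\end{equation}
Comparing \eqref{eq:P} and \eqref{eq:lines} term by term now proves \eqref{eq:sandwich}.

The last claim holds because $1/(1-\alpha)>1+\alpha$ and $F-\alpha F<F-\alpha f(0)$.
\end{proof}

\noindent\textbf{Insight}: The slopes $\ell_t$ depend on the schedule, but their range does not, so the same inequality \eqref{eq:ratio} applies to the optimum and to ORRIC. Its left half, which for slope $L$ is Lemma 1 of \cite{orric}, makes the program (Q) and its extra variables unnecessary. Its right half replaces the five-term estimate and the conversion of an additive bound into a ratio. The constant $c$ is simply the height of the curve at $0$ divided by the height of the flattest possible line at $0$. Concavity enters only through $f'\ge L$, so the theorem holds for any positive differentiable curve with that property.

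\begin{theorem}\label{thm:sharp}
Let $0<f_0<F$, $0<\alpha<1-f_0/F$ and $\varepsilon>0$. There is an instance satisfying Assumption~\ref{asp:f}, with $f(0)=f_0$ and these values of $F$ and $\alpha$, on which ORRIC earns less than $\frac{f_0}{(1-\alpha)F}+\varepsilon$ times the optimum.
\end{theorem}

\noindent\textbf{Insight}: The bad case is a curve that rises almost at once from $f(0)$ to the line. A little retraining is then very valuable, but ORRIC values it by the slope $L$ and declines it. Appendix~\ref{app:sharp} gives the construction. At the remaining value $\alpha=1-f(0)/F$, Theorem~\ref{thm:main} gives $c=1$. So $c$ is the best bound that depends only on $f(0)$, $F$ and $\alpha$, although a particular curve, horizon or list of configurations may admit a better one.

\begin{corollary}\label{cor:horizon}
If $T>\frac{F-f(0)}{\alpha F}$, then ORRIC has a strictly larger tight competitive ratio than Inference-Only.
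\end{corollary}

\begin{proof}
We use the input of \cite[Theorem 3]{orric}: a constant volume $D$, and budgets that make every pair feasible. Inference-Only has $a_t=0$ throughout, so it earns at most $Tf(0)A^I_{\max}D$. Always selecting $(M,N)$ earns $(f(0)+(T-1)F)A^I_{\max}D$. The tight ratio of Inference-Only is therefore at most
\[
\frac{f(0)}{F-(F-f(0))/T},
\]
which is less than $c$ when $(F-f(0))/T<\alpha F$.
\end{proof}

\noindent\textbf{Insight}: The threshold in \cite[Corollary 1]{orric} is $\frac{F-f(0)}{\alpha f(0)}$, which is larger by the factor $F/f(0)$. The improvement is thus greatest when drift is most damaging.

\section{Conclusion}

The surrogate maximized by ORRIC is the true objective with the learning curve replaced by lines. Each line meets the curve at full retraining and is no steeper than the curve. This fact proves the guarantee of Cai, Zhou and Huang and raises its factor $1+\alpha$ to $1/(1-\alpha)$, which cannot be improved in general.

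\appendix

\subsection{Proof of Lemma \ref{lem:scan}}\label{app:scan}

\begin{proof}
With the search at $(i,j)$, call a pair $(i',j')$ \emph{passed} if $i'<i$ or $j'>j$. We claim that every feasible passed pair has score at most $K$. Initially no pair is passed, and $K$ never decreases. Increasing $i$ passes the pairs $(i,j')$ with $j'\le j$. These score no more than $(i,j)$, hence no more than the updated $K$. Decreasing $j$ passes the pairs $(i',j)$ with $i'\ge i$. These cost at least as much as $(i,j)$, hence are infeasible. This proves the claim. At termination all pairs are passed. Since a feasible pair exists and all scores are positive, we then have $K>0$. So a feasible pair has been stored, and its score $K$ is the maximum.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}

\begin{proof}
Let $T\ge2$, and take $\theta\in(0,1)$ close enough to $1$ that $L:=\alpha F/\theta<F-f_0$. Set
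\[
A=A^I_{\max}=D_{\min}=D_{\max}=1,\qquad A^I_{\min}=\theta .
\]
These choices satisfy \eqref{eq:alpha} and determine the weights $V_t,W_t$. Choose $\delta\in(0,1)$ with $V_1\delta<W_1(1-\theta)$, and let
\[
f(x)=F-L(1-x)-(F-L-f_0)\bigl(\max\{0,1-x/\delta\}\bigr)^2 .
\]
This curve is increasing, concave and $C^1$, with $f(0)=f_0$, $f(1)=F$ and $f'(1)=L$.

Let the retraining profits be $0,\delta,1$, with costs $0,1,2$. Let the inference profits be $\theta,1$, with costs $1,2$. With $C_t=2$ in every slot, the feasible values of $(a_t,b_t)$ are $(0,\theta)$, $(\delta,\theta)$ and $(0,1)$.

Since $V_t\le V_1$ and $W_t\ge W_1$, we have $V_t\delta+W_t\theta<W_t$ for all $t$. By Lemma~\ref{lem:scan}, ORRIC always selects $(0,1)$ and earns $Tf_0$. Always selecting $(\delta,\theta)$ earns at least
\[
(T-1)\theta f(\delta)\ge(T-1)\theta(F-L)=(T-1)(\theta-\alpha)F .
\]
The ratio of the reward of ORRIC to the optimum is therefore at most
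\[
\frac{T}{T-1}\cdot\frac{f_0}{(\theta-\alpha)F},
\]
which tends to $\frac{f_0}{(1-\alpha)F}$ as $T\to\infty$ and $\theta\to1$.
\end{proof}

\end{document}
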